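# Sharp limits on estimating the effects of time-varying exposure from grouped recurrent event counts in the presence of death

Claude

*Autonomous unpublished manuscript*

## Abstract

When event times are known exactly, structural nested rate models yield root-$n$ estimators of the short-term and delayed effects $\beta$ of an exposure on recurrent events. In practice, events are dated coarsely or are binned to make computation feasible. We determine what can be estimated from counts in fixed bins of width $h$ when death times, exposures and covariates are recorded in full. We assume a fixed number of lags, bounded exposures with known densities bounded away from zero, and a structural nested survival model with mortality effects $\alpha$. The dependence between events and death is unrestricted. For a bounded baseline event rate that is Hölder of order $s\in[0,1]$, we obtain the minimax rate for every contrast $v^\top\beta$, uniformly in $n$, $h$ and bounded $\alpha$. The rate is $n^{-1/2}$ when $v^\top\alpha=0$. Otherwise it is $(\log\log n/\log n)^{2+2s}$ for fixed $h$, and root-$n$ estimation is possible exactly when the number of bins is at least of order $n^{1/(2+2s)}$. For an unrestricted baseline rate, we find the asymptotic length, including its constant, of the shortest honest confidence interval at Poisson reference laws. Finally, we show that two counts separated by a random cut point restore the root-$n$ rate.

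## 1 Introduction

Air pollution can raise the rate of hospitalization for months after exposure, and it also raises mortality. Mork et al. (2025) introduced a structural nested model (SNCURE) for this setting. They proposed two estimators of the short-term and delayed effects on the event rate and proved that both are asymptotically linear. Their theory uses exact event times, whereas their implementation fits the nuisance functions on a grid, with five bins per period in simulations and one per month in a Medicare analysis. With one bin per month, their estimator of the short-term effect depends on the events only through monthly counts. Many registries release nothing finer than such counts. It is therefore natural to ask whether root-$n$ theory can be extended to grouped events, possibly with a better estimator.

Existing work does not answer this question. With exact times, root-$n$ methods are available for additive rate models (Schaubel et al., 2006), including with an informative terminal event (Zeng and Cai, 2010), and efficiency theory has been developed for marginal mean models (Cortese and Scheike, 2026). Without death, regression parameters of the proportional mean model are root-$n$ estimable from panel counts (Wellner and Zhang, 2007). Zhao et al. (2013) and Hu et al. (2023) give procedures for panel counts with a terminal event under other models. Sun and Crawford (2023) study the bias caused by sampling a continuously varying treatment and its confounders on a grid, but in our problem both are fully observed. We are not aware of a lower bound for grouped recurrent events in the presence of death.

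In this work, we show that the extension is impossible in general and determine how much is lost. An exposure that causes deaths shortens the time at risk within a bin. Moving baseline events from the end of a bin to its start therefore adds more events for the highly exposed than for the unexposed. Under the additive structural models behind SNCURE, this imitates a causal effect whose lag profile is proportional to that of mortality.

We make three contributions. Each assumes bounded continuous exposures with known densities bounded below, and the structural model for death that underlies the weights of Mork et al. (2025). First, we find the minimax rate for every linear contrast of the lagged effects when the baseline rate has smoothness $s\in[0,1]$. Exactly one direction is affected by grouping, namely that of the mortality effects. On a fixed grid its rate is logarithmic, even in a randomized study without covariates. Second, for an unrestricted baseline rate, we find the exact first-order length of the shortest honest confidence interval at Poisson reference laws. Third, we show that a single random cut point restores the root-$n$ rate.

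The proofs draw on several classical ideas. These are two-point bounds for estimators and intervals (Donoho and Liu, 1991; Low, 1997), moment matching (Lepski et al., 1999; Cai and Low, 2011), and the extremal property of Gaussian quadrature (Karlin and Studden, 1966; see Wu and Yang, 2020, for a statistical use). The instability of Laplace inversion is also well known (Epstein and Schotland, 2008). What is new is that death turns a finite-dimensional regression problem into such an inversion, in a single direction, and that exact death times do not remove the difficulty.

Sections 2 and 3 describe the data and the model. Section 4 presents the estimator and the main results, and Section 5 discusses their scope. Proofs are in the Supplementary Materials.

## 2 Notation and Assumptions

We observe $n$ independent, identically distributed individuals during periods $[k,k+1)$, $k=0,\ldots,K$, with administrative censoring at $\tau=K+1$. The maximum lag $M$ satisfies $0\le M\le K$, and both $M$ and $K$ are fixed. Time is measured from the start of the baseline period, so period $M$ is the first with a complete set of lagged exposures.

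Period $k$ has covariates $L_k$, whose distribution is unrestricted, followed by an exposure $A_k\in[0,1]$. Let $H_k=(\overline A_{k-1},\overline L_k)$ and $\mathbf A_k=(A_k,\ldots,A_{k-M})^\top$, with $A_j=0$ for $j<0$. We write $\mathbf A=\mathbf A_M$ and $Q=[0,1]^{M+1}$. The time of death is $D$, and $Y(t)=\mathbb I(D\ge t)$. The recurrent event process $N$ stops at death, and $N_+$ is the number of events in period $M$.

For $j\ge-1$, let $N_j$, $D_j$ and $Y_j$ be the counterfactual versions of $N$, $D$ and $Y$ when $\overline A_j$ is left as observed and later exposures are set to zero. All counting processes have finite means. We write $P_n$ for the sample mean and $\|\cdot\|$ for the Euclidean norm, and we fix a constant $B\ge12e^{M+1}$.

Each period is divided into $1/h$ bins of width $h$, where $1/h$ is a positive integer. The **grouped data** consist of the exposures, the covariates, the exact value of $D\wedge\tau$, and the number of events in every bin.

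**Assumption 1 (Causal assumptions).** For every $j$:

a. *Consistency:* $(N_j,Y_j)$ agrees with $(N,Y)$ up to time $j+1$.

b. *No unmeasured confounding:* the trajectory $(N_{j-1},D_{j-1})$ is independent of $A_j$ given $H_j$ and $D\ge j$.

c. *Positivity:* given $H_j$ and $D\ge j$, the exposure $A_j$ has a known density $f_j(\cdot\mid H_j)\ge1/B$ on $[0,1]$.

Treating $f_j$ as known strengthens our lower bounds. Remark 4.4 covers estimated densities.

## 3 Structural nested rate model with grouped counts

For $t\in[k,k+1)$, $0\le m\le k\wedge M$ and $j=k-m$, the model of Mork et al. (2025) is

$$
\mathbb E[dN_{j-1}(t)\mid H_j,A_j,D_{j-1}\ge t]=\mathbb E[dN_j(t)\mid H_j,A_j,D_j\ge t]-\beta_mA_j\,dt. \tag{1}
$$

Their risk set weights come from the structural nested cumulative survival time model of Seaman et al. (2020),

$$
P(D_j\ge t\mid H_j,A_j,D\ge j)=e^{-\nu_m(t)A_j}\,P(D_{j-1}\ge t\mid H_j,A_j,D\ge j), \tag{2}
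$$

where $\nu_m(t)=\alpha_0+\cdots+\alpha_{m-1}+(t-k)\alpha_m$. We collect these quantities in vectors $\beta$, $\alpha$ and $\nu(t)$ indexed by $m=0,\ldots,M$. Neither model specifies the dependence between the events and death.

Define the baseline survival function $S$ and the baseline event rate $\eta\ge0$ by

$$
S(t)=P(D_{-1}\ge t),\qquad \mathbb E\,dN_{-1}(t)=S(t)\eta(t)\,dt .
$$

**Assumption 2 (Regularity).** Models (1) and (2) hold with $\|\alpha\|_1\le1$ and $\|\beta\|_1\le B$, and $\mathbb EN_+^2\le B$. On $[M,M+1)$, the rate $\eta$ exists, $S\ge1/B$, and $S$ is $B$-Lipschitz.

For given densities $f_j$, let $\mathcal P$ be the set of laws satisfying Assumptions 1 and 2, and let $\mathcal P(\alpha)$ be the subset with mortality effects $\alpha$. For $s\in[0,1]$, let $\mathcal P_s(\alpha)$ be the further subset for which

$$
\eta(t)\le B,\qquad|\eta(t_1)-\eta(t_2)|\le B|t_1-t_2|^s\qquad\text{on }[M,M+1).
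$$

The case $s=0$ requires only a bounded rate. These conditions refer to period $M$ because our estimators use events from that period alone. The lower bounds allow the use of all periods, and their baseline rates satisfy the same conditions throughout follow-up.

Let $W=Y(M)/\prod_{j=0}^Mf_j(A_j\mid H_j)$ be the usual inverse probability weight (Robins et al., 2000).

**Lemma 3.1.** *Under any law in $\mathcal P$, for $t\in[M,M+1)$ and bounded measurable $\phi$,*

$$
\begin{aligned}
\mathbb E[W\phi(\mathbf A)Y(t)]&=S(t)\int_Q\phi(a)e^{-\nu(t)^\top a}\,da,\\
\mathbb E[W\phi(\mathbf A)\,dN(t)]&=S(t)\int_Q\phi(a)e^{-\nu(t)^\top a}\{\eta(t)+\beta^\top a\}\,da\,dt .
\end{aligned}
$$

With exact times, the weight $w(t)=\exp\{\nu(t)^\top\mathbf A\}$ removes the exponential factor. With grouped data, we evaluate the weight at the left endpoints $t_l=M+lh$, $l=0,\ldots,1/h-1$, and form

$$
Z=\sum_lw(t_l)\int_{t_l}^{t_l+h}dN(t),\qquad T=\sum_lw(t_l)\int_{t_l}^{t_l+h}Y(t)\,dt .
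$$

For $x\in[0,1]$, average the baseline functions over the bins:

$$
\sigma(x)=h\sum_lS(t_l+hx),\qquad G(x)=h\sum_l(S\eta)(t_l+hx).
$$

Since $\nu(t_l+hx)=\nu(t_l)+hx\alpha$, Lemma 3.1 gives, for every $b\in\mathbb R^{M+1}$,

$$
\mathbb E[W\phi(\mathbf A)(Z-b^\top\mathbf A\,T)]=\int_Q\phi(a)\int_0^1e^{-hx\alpha^\top a}\{G(x)+(\beta-b)^\top a\,\sigma(x)\}\,dx\,da. \tag{3}
$$

The unknown baseline enters (3) only through a function of $\alpha^\top a$. It therefore cannot imitate a component of $\beta$ orthogonal to $\alpha$. In the direction of $\alpha$, integration by parts gives

$$
h\,\alpha^\top a\int_0^1e^{-hx\alpha^\top a}\sigma(x)\,dx=\sigma(0)-e^{-h\alpha^\top a}\sigma(1)+\int_0^1e^{-hx\alpha^\top a}\sigma'(x)\,dx .
$$

Thus, apart from a bounded change in $G$, adding a positive multiple of $\alpha$ to $\beta$ acts on the mean counts like moving baseline events from the end of each bin to its start.

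## 4 Estimation

### 4.1 A minimum distance estimator

Section S1 gives an explicit root-$n$ estimator $\hat\alpha$. Let $\hat Z$ and $\hat T$ be $Z$ and $T$ computed with $\hat\alpha$. Taking $\phi(a)=\mathbb I(a\le z)$ in (3) suggests the criterion

$$
\mathcal D_n(b,g)=\left\|P_n\bigl[W\,\mathbb I(\mathbf A\le z)(\hat Z-b^\top\mathbf A\,\hat T)\bigr]-\int_{[0,z]}\int_0^1e^{-hx\hat\alpha^\top a}g(x)\,dx\,da\right\|_{L^2(Q,dz)} .
$$

The candidate baselines $g$ range over one of the sets

$$
\mathcal G=\Bigl\{g\ge0:\int_0^1g\le2(eB)^{M+2}\Bigr\},\qquad
\mathcal G_s=\bigl\{0\le g\le B:\ |g(x_1)-g(x_2)|\le2B^2h^s|x_1-x_2|^s\bigr\}.
$$

Let $(\hat\beta,\hat g)$ minimize $\mathcal D_n$, to within $1/n$, over $\|b\|_1\le B$ and $g\in\mathcal G_s$. This is a convex problem.

### 4.2 Asymptotic results

Put $\delta=h\|\alpha\|$ and

$$
J_n=\min\{J\in\{1,2,\ldots\}:(J/\delta)^J\ge n\},
$$

with $J_n=1$ if $\alpha=0$. For fixed $\delta>0$ we have $J_n\sim\log n/\log\log n$.

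**Theorem 4.1 (Minimax rate).** *Let $s\in[0,1]$, $\|\alpha\|_1\le1$ and $\|v\|=1$, and set*

$$
\psi_n=n^{-1/2}+|v^\top\alpha|\left(\frac h{J_n^2}\right)^{1+s}.
$$

*There is a constant $C$, depending only on $(M,K,B)$, such that for all $n$ and $h$,*

$$
C^{-1}\psi_n\le\inf_{\hat\theta}\sup_{P\in\mathcal P_s(\alpha)}\mathbb E_P|\hat\theta-v^\top\beta|\le\sup_{P\in\mathcal P_s(\alpha)}\mathbb E_P|v^\top(\hat\beta-\beta)|\le C\psi_n .
$$

*The infimum is over all estimators based on the grouped data. The lower bound holds even without covariates and with the death hazard known.*

The same estimator attains the rate for every $v$ and does not use the true $\alpha$.

**Corollary 4.2.** *Fix $s$, $\alpha$ and $v$ as in Theorem 4.1.*

*(a) If $v^\top\alpha=0$, the minimax rate is $n^{-1/2}$ for every $h$.*

*(b) If $v^\top\alpha\ne0$ and $h$ is fixed, the minimax rate is $(\log\log n/\log n)^{2+2s}$.*

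*(c) If $v^\top\alpha\ne0$ and $h=h_n$, the minimax risk is $O(n^{-1/2})$ if and only if $h_n=O(n^{-1/(2+2s)})$.*

On a fixed grid, $\beta_m$ is therefore root-$n$ estimable if and only if $\alpha_m=0$. The cumulative effect $\sum_m\beta_m$ is root-$n$ estimable if and only if $\sum_m\alpha_m=0$.

Part (c) can be compared with the product rate condition in Assumption 3 of Mork et al. (2025). Their lag-$m$ exposure mean changes by order $|\alpha_m|h$ across a bin, and a Hölder event rate can change by order $h^s$. The product of these approximation errors is $|\alpha_m|h^{1+s}$. No correction based on the same counts can relax the resulting order of the number of bins.

**Remark 4.3.** Further smoothness does not restore a polynomial rate from one count per period. Let $h=1$ and $v^\top\alpha\neq0$. Restrict $\mathcal P_0(\alpha)$ to baseline rates that extend analytically, with modulus at most $B$, to a complex disc of fixed radius $\varrho>1$ centered at $M$. The minimax risk is still at least $\exp\{-O(\log n/\log\log n)\}$; see Section S2.2.

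**Remark 4.4.** Our upper bounds remain valid if $W$ is replaced by an estimate satisfying $\mathbb E\,P_n(\hat W-W)^2=O(1/n)$ uniformly over the model; see Section S1.

### 4.3 Confidence intervals

We now remove the upper bound and the smoothness condition on $\eta$. Nonnegativity alone still gives intervals that shrink at regular laws, and their optimal length has a closed form.

Let $P^*$ be the following reference law without covariates. In period $k$, the death hazard is $\lambda+\alpha^\top\mathbf A_k$. Until death, events follow a Poisson process with rate $r+\beta^\top\mathbf A_k$, independent of death given the exposures. We take $0\le\lambda\le1$, $0<r\le1$, $\|\alpha\|_1\le1$ and $\|\beta\|_1\le1$. We also require $\lambda+\alpha^\top a\ge0$ on $Q$ and $\beta_m\ge0$ for all $m$.

Let $\hat I_n$ be the smallest closed interval containing

$$
\bigl\{v^\top b:\ \|b\|_1\le B\ \text{ and }\ \mathcal D_n(b,g)<n^{-1/2}\log n\ \text{ for some }g\in\mathcal G\bigr\}.
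$$

**Theorem 4.5 (Exact length).** *Fix $h$, $P^*$ and a unit vector $v$ with $v^\top\alpha\ne0$, and set*

$$
\omega_n=16\,r\,h\,|v^\top\alpha|\left(\frac{\log\log n}{\log n}\right)^2 .
$$

*(a) Let $I_n$ be intervals based on the grouped data with $\liminf_n\inf_{P\in\mathcal P(\alpha)}P\{v^\top\beta(P)\in I_n\}\ge1-\pi$. Then, for every $\zeta\in(0,1)$,*

$$
\liminf_n P^*\bigl\{I_n\supseteq[v^\top\beta-(1-\zeta)\omega_n,\ v^\top\beta+(1-\zeta)\omega_n]\bigr\}\ge1-2\pi .
$$

*(b) The coverage of $\hat I_n$ tends to one uniformly over $\mathcal P$. Under $P^*$, its endpoints are $v^\top\beta\pm\{1+o_P(1)\}\omega_n$.*

Part (a) applies when the data come from the simplest law in the model, with constant baselines and independent death. The analyst pays for being unable to rule out nearby alternatives.

### 4.4 A random cut point

For each individual, draw $U$ uniformly on $(M,M+1)$, independently of everything else. Let $N^U$ be the number of events in $[U,M+1)$, and put

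$$
\tilde Z=w(M)N_++w'(U)N^U .
$$

Averaging $\tilde Z$ over $U$ gives $\int_M^{M+1}w\,dN$. The same principle makes smooth functionals root-$n$ estimable from current status data (Huang and Wellner, 1995).

**Proposition 4.6.** *Suppose that $(U,N_+,N^U)$ is observed in place of the bin counts. Define*

$$
\check\beta=\frac{12\,P_n[W(\mathbf A-\tfrac12\mathbf 1)\tilde Z]}{\max\{B^{-1},\,P_n[W\int_M^{M+1}w(t)Y(t)\,dt]\}},
$$

*with $\hat\alpha$ substituted for $\alpha$. Then $\sup_{P\in\mathcal P}\mathbb E_P\|\check\beta-\beta\|\le Cn^{-1/2}$, where $C$ depends only on $(M,B)$.*

**Remark 4.7.** Dependence between the events and death is essential to the lower bounds. Suppose instead that, given $(H_M,A_M)$ and $D\ge M$, the events in period $M$ come from a process independent of $D$ and stopped at $D$. Suppose also that the conditional death hazard $\ell(t)$ is known and bounded away from zero. Death then acts as the random cut point. Proposition 4.6 holds on this submodel, with $C$ depending also on the lower bound for $\ell$, when $\tilde Z$ is replaced by

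$$
N_+\{w(X)-\mathbb I(D<M+1)\,w'(X)/\ell(X)\},\qquad X=D\wedge(M+1).
$$

## 5 Discussion

The root-$n$ results of Mork et al. (2025) rely on the timing of events within bins. In the models studied here, a root-$n$ rate survives grouping on a fixed grid only for contrasts orthogonal to the mortality effects. For other contrasts, it can be recovered by refining the grid at the rate in Corollary 4.2 or by randomizing a cut point. Our lower bounds do not apply if the baseline rate is known to be constant within bins. They show that replacing this assumption by Hölder continuity changes the attainable rate from parametric to logarithmic.

The loss is proportional to the mortality effect per bin, and it can be numerically small. In the Medicare analysis, the estimated cumulative mortality effect of 10 $\mu g/m^3$ is 52 per 100,000 person-months, and the event rate is about 0.75 per 1,000 person-months. With monthly bins, $rh|\sum_m\alpha_m|$ is about 0.04 per 100,000, against a reported standard error of 12.6. This rough comparison gives no reason to question those estimates. Grouping matters more in large cohorts with frequent events, wide bins and strong effects on mortality.

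Our results have several limitations. The upper bounds require known or accurately estimated exposure densities, and we consider only administrative censoring and a fixed number of lags. The rates are matched only for $s\le1$, and the exact constant is established only at the reference laws $P^*$.

## References

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012–1041.

Cortese, G. and Scheike, T. H. (2026). Efficient estimation of regression models for recurrent events in presence of terminal events. arXiv:2611.06431.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 633–667.

Epstein, C. L. and Schotland, J. (2008). The bad truth about Laplace's transform. *SIAM Review*, 50, 504–520.

Gautschi, W. (2000). Gauss–Radau formulae for Jacobi and Laguerre weight functions. *Mathematics and Computers in Simulation*, 54, 403–412.

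Hu, X., Liu, L., Zhang, Y., and Zhao, X. (2023). Nonparametric estimation and testing for panel count data with informative terminal event. *Statistica Sinica*, 33, 2763–2786.

Huang, J. and Wellner, J. A. (1995). Asymptotic normality of the NPMLE of linear functionals for interval censored data, case 1. *Statistica Neerlandica*, 49, 153–163.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics*, 25, 2547–2554.

Mork, D., Strawderman, R. L., Audirac, M., Dominici, F., and Ertefaie, A. (2025). A structural nested rate model for estimating the effects of time-varying exposure on recurrent event outcomes in the presence of death. arXiv:2506.07910.

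Robins, J. M., Hernán, M. A., and Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. *Epidemiology*, 11, 550–560.

Schaubel, D. E., Zeng, D., and Cai, J. (2006). A semiparametric additive rates model for recurrent event data. *Lifetime Data Analysis*, 12, 389–406.

Seaman, S., Dukes, O., Keogh, R., and Vansteelandt, S. (2020). Adjusting for time-varying confounders in survival analysis using structural nested cumulative survival time models. *Biometrics*, 76, 472–483.

Sun, J. and Crawford, F. W. (2023). The role of discretization scales in causal inference with continuous-time treatment. arXiv:2306.08840.

Wellner, J. A. and Zhang, Y. (2007). Two likelihood-based semiparametric estimation methods for panel count data with covariates. *Annals of Statistics*, 35, 2106–2142.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 1981–2007.

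Zeng, D. and Cai, J. (2010). A semiparametric additive rate model for recurrent events with an informative terminal event. *Biometrika*, 97, 699–712.

Zhao, H., Li, Y., and Sun, J. (2013). Analyzing panel count data with a dependent observation process and a terminal event. *Canadian Journal of Statistics*, 41, 174–191.

---

# Supplementary Materials

Throughout, $C$ denotes a constant that depends only on $(M,K,B)$ and may change between occurrences. Note that $\delta\le h\le1$.

## S1 Weighting and nuisance parameter estimation

### S1.1 Proof of Lemma 3.1

By a monotone class argument, it suffices to take $\phi(a)=\prod_m\phi_m(a_m)$. Fix $t\in[M,M+1)$ and $0\le j\le M$, and let $m=M-j$. Events stop at death. Hence (1), (2) and Assumption 1b give, conditionally on $D\ge j$,

$$
\begin{aligned}
\mathbb E[Y_j(t)\mid H_j,A_j]&=e^{-\nu_m(t)A_j}\,\mathbb E[Y_{j-1}(t)\mid H_j],\\
\mathbb E[dN_j(t)\mid H_j,A_j]&=e^{-\nu_m(t)A_j}\bigl\{\mathbb E[dN_{j-1}(t)\mid H_j]+\beta_mA_j\,\mathbb E[Y_{j-1}(t)\mid H_j]\,dt\bigr\}.
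\end{aligned}
$$

On $\{D<j\}$, all of $Y_j(t)$, $Y_{j-1}(t)$, $dN_j(t)$ and $dN_{j-1}(t)$ vanish by consistency.

Set $W_{-1}=1$ and $W_j=Y(j)\prod_{i\le j}\phi_{M-i}(A_i)/f_i(A_i\mid H_i)$. Write $\theta_m^{(i)}=\int_0^1a^i\phi_m(a)e^{-\nu_m(t)a}da$ for $i=0,1$. Integrating over $A_j$ yields

$$
\begin{aligned}
\mathbb E[W_jY_j(t)]&=\theta^{(0)}_m\,\mathbb E[W_{j-1}Y_{j-1}(t)],\\
\mathbb E[W_j\,dN_j(t)]&=\theta_m^{(0)}\,\mathbb E[W_{j-1}\,dN_{j-1}(t)]+\beta_m\theta_m^{(1)}\,\mathbb E[W_{j-1}Y_{j-1}(t)]\,dt .
\end{aligned}
$$

At $j=-1$ these expectations are $S(t)$ and $S(t)\eta(t)dt$. Iterating to $j=M$ and using consistency proves the lemma. ∎

Both identities equate measures on $Q\times[M,M+1)$, so $\phi$ may also depend on $t$.

We record some consequences of Assumption 2. The function $\sigma$ is nonincreasing and $B$-Lipschitz, with $1/B\le\sigma\le1$. Also $W\le B^{M+1}$ and $w\le e^{M+1}$. Taking $\phi=1$ and $b=\beta$ in (3) gives $e^{-1}\int G\le(eB)^{M+1}(\sqrt B+B)$, so $G\in\mathcal G$. Under $\mathcal P_s(\alpha)$, the product $S\eta$ is bounded by $B$ and has Hölder constant at most $2B^2$. Hence $G\in\mathcal G_s\subset\mathcal G$.

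### S1.2 Estimation of $\alpha$

Letting $t\uparrow M+1$ in Lemma 3.1 gives

$$
\alpha_0+\cdots+\alpha_m=2\log\frac{\mathbb E[WY(M+1)\,\mathbb I(A_{M-m}\le1/2)]}{\mathbb E[WY(M+1)\,\mathbb I(A_{M-m}>1/2)]}.
$$

Both expectations are at least $e^{-M-1}/(2B)$. Replace them by sample means truncated below at this level, take successive differences in $m$, and project onto the unit $\ell_1$ ball. The result $\hat\alpha$ is a Lipschitz function of means of bounded variables. Therefore $\mathbb E\|\hat\alpha-\alpha\|^2\le C/n$.

### S1.3 Approximation of the criterion

For $u\in\mathbb R^{M+1}$ and $g\in L^1[0,1]$, define

$$
\Delta_{u,g}(a)=\int_0^1e^{-hx\alpha^\top a}\{g(x)+u^\top a\,\sigma(x)\}\,dx,\qquad
\|\Delta\|_*=\Bigl\|\int_{[0,z]}\Delta(a)\,da\Bigr\|_{L^2(Q,dz)} .
$$

**Lemma S1.** *Let*

$$
\xi_n=\sup_{\|b\|_1\le B,\ g\in\mathcal G}\bigl|\mathcal D_n(b,g)-\|\Delta_{b-\beta,\,g-G}\|_*\bigr| .
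$$

*Then $\mathbb E\xi_n\le Cn^{-1/2}$ for every law in $\mathcal P$ and every $h$.*

*Proof.* Replacing $\hat\alpha$ by $\alpha$ changes $\mathcal D_n$ by at most $C\|\hat\alpha-\alpha\|(1+P_nN_+)$, uniformly in $(b,g)$. By the Cauchy–Schwarz inequality, this has mean at most $Cn^{-1/2}$.

Next replace $P_n$ by expectation. By (3), the criterion becomes $\|\Delta_{b-\beta,g-G}\|_*$. The change is at most $C$ times the sum of the $L^2(dz)$ norms of $M+2$ centered sample means. These are the means of $W\mathbb I(\mathbf A\le z)Z$ and of the coordinates of $W\mathbb I(\mathbf A\le z)\mathbf AT$. Each has variance at most $C/n$ for every $z$, which proves the lemma. ∎

For Remark 4.4, observe that every sample mean in our estimators has the form $P_n[WV]$ with $|V|\le C(1+N_+)$. Substituting $\hat W$ changes it by at most

$$
C\{P_n(\hat W-W)^2\}^{1/2}\{P_n(1+N_+)^2\}^{1/2}.
$$

This has mean $O(n^{-1/2})$. In Section S1.2 we have $|V|\le1$, so there the change has mean square $O(1/n)$.

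## S2 Asymptotics: lower bounds

### S2.1 A family of laws

Matching mean counts is not enough, because the counts are observed jointly with exact death times. The following construction matches their joint distribution up to an explicit error.

Fix $\lambda\in[0,1]$, $r>0$, $\|\alpha\|_1\le1$ and $\beta$, with $\lambda+\alpha^\top a\ge0$ and $r+\beta^\top a\ge r/2$ on $Q$. Also fix $c\in\mathbb R$, a bounded $h$-periodic function $q$, and a threshold $t_*\in(0,h]$. Hold the covariates constant and draw the exposures from the densities $f_j$.

For a given exposure path, consider an individual alive at the start of a bin in period $k$. Measure time $t\in[0,h)$ from that start. Let $a\in Q$ be the value of $\mathbf A_k$, and put $\ell=\lambda+\alpha^\top a\in[0,2]$ and $r_a=r+\beta^\top a$. Define

$$
\varphi(t)=e^{-\ell t}\{c\ell+q(t)\},\qquad
\bar\varphi=\frac1{t_*}\int_0^{t_*}\varphi,\qquad
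\mathcal E(\ell)=\int_0^h\varphi .
$$

Split $\varphi$ into $\varphi_1=(\varphi-\bar\varphi)\,\mathbb I(t\le t_*)$ and $\varphi_2=\varphi-\varphi_1$.

Draw an exponential variable $V$ with rate $\ell$. The individual dies at $V$ if $V<h$. Given $V$, generate events on $[0,V\wedge h)$ from a Poisson process with intensity

$$
\Lambda(t)=r_a+e^{\ell t_*}\varphi_1(t)\,\mathbb I(V>t_*)+e^{\ell h}\varphi_2(t)\,\mathbb I(V>h). \tag{S1}
$$

Use an independent random seed for each bin. The seeds are shared by all exposure paths and are independent of the exposures. This defines all counterfactuals, and we call the resulting law $P_{c,q}$. The law $P_{0,0}$ has the Poisson form described in Section 4.3.

**Lemma S2.** *Suppose that (S1) is always nonnegative. Then $P_{c,q}$ satisfies Assumption 1 and models (1) and (2). Its mortality effects are $\alpha$, its event effects are $\beta+c\alpha$, and its baselines are $S(t)=e^{-\lambda t}$ and $\eta(t)=r+c\lambda+q(t)$. For the grouped data of $n$ individuals,*

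$$
\mathrm{KL}(P_{c,q}^n,P_{0,0}^n)\le\frac{2e^4\tau n}{rh^2}\,\sup_{a\in Q}\mathcal E(\lambda+\alpha^\top a)^2. \tag{S2}
$$

*Proof.* Assumption 1 holds by construction. Under any exposure path, the death hazard in period $k$ is $\lambda+\alpha^\top a$. For $t\in[k,k+1)$, the coefficient of the exposure of period $k-m$ in the cumulative hazard is then $\nu_m(t)$, which gives (2).

Since $\varphi_1$ vanishes after $t_*$,

$$
\mathbb E[\Lambda(t)\,\mathbb I(V\ge t)]=e^{-\ell t}r_a+\varphi_1(t)+\varphi_2(t)=e^{-\ell t}\{r+c\lambda+q(t)+(\beta+c\alpha)^\top a\}.
$$

The expression in braces is therefore the event rate among survivors under every exposure path. This gives (1) and the formula for $\eta$.

The joint law of the exposures and $D$ does not depend on $(c,q)$. Given these variables, the bin counts are independent Poisson variables. Because $\int_0^{t_*}\varphi_1=0$, the count in the bin of death has mean $r_aV$ under both laws. In a bin that is survived, the two means are $r_ah+e^{\ell h}\mathcal E(\ell)$ and $r_ah$. The divergence between Poisson laws with means $m_1$ and $m_0$ is at most $(m_1-m_0)^2/m_0$. Summing over $\tau/h$ bins and $n$ individuals gives (S2). ∎

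### S2.2 The lower bound in Theorem 4.1

Suppose two laws have targets $\theta_0$ and $\theta_1$ and $n$-sample divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every estimator then has mean absolute error at least $|\theta_1-\theta_0|/4$ under one of them. We apply this to each term of $\psi_n$.

Take $\lambda=\|\alpha\|_1$ and $r=1$, and let $\gamma_0>0$ be a small constant depending only on $(M,K,B)$.

*The first term.* Take $c=0$ and $q=0$, and compare $\beta=\gamma_0n^{-1/2}v$ with $\beta=0$. Both laws lie in $\mathcal P_s(\alpha)$. Even with exact event times, their divergence is at most $n\tau\sup_a(\beta^\top a)^2\le\gamma_0^2\tau(M+1)$. This gives the bound $C^{-1}n^{-1/2}$.

*The second term.* Assume $\alpha\ne0$. Let $\mathcal L_j$ be the Legendre polynomials on $[0,1]$. They are orthogonal and satisfy

$$
|\mathcal L_j|\le1,\qquad\mathcal L_j(1)=1,\qquad\mathcal L_j(0)=(-1)^j,\qquad\int_0^1\mathcal L_j^2=\frac1{2j+1}.
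$$

Let $J$ be the least odd integer with $J\ge2e\sqrt{M+1}\,J_n$, and define

$$
q_J=\sum_{j\le J,\ j\text{ odd}}(4j+2)(\mathcal L_j-\mathcal L_{J+2}).
$$

Checking on the basis $\mathcal L_0,\ldots,\mathcal L_J$ shows that

$$
\int_0^1p\,q_J=p(1)-p(0)\qquad\text{whenever }\deg p\le J. \tag{S3}
$$

Moreover, $q_J(0)=q_J(1)=0$ and $\|q_J\|_\infty\le2(J+1)(J+2)$. Markov's polynomial inequality, $\|p'\|_\infty\le2(\deg p)^2\|p\|_\infty$ on $[0,1]$, gives $\|q_J'\|_\infty\le CJ^4$. The periodic extension of $q_J$ therefore satisfies

$$
|q_J(x_1)-q_J(x_2)|\le C\min\{J^2,J^4|x_1-x_2|\}\le CJ^{2+2s}|x_1-x_2|^s .
$$

Apply Lemma S2 with $\beta=0$, $t_*=h$ and

$$
\gamma=\gamma_0h^sJ^{-2-2s},\qquad c=\gamma h,\qquad q(t)=\gamma q_J(t/h).
$$

Then $|c|$, $\|q\|_\infty$ and the Hölder constant of $q$ are all at most $C\gamma_0$. For small $\gamma_0$, the intensity (S1) lies in $[1/2,3/2]$ and $P_{c,q}\in\mathcal P_s(\alpha)$.

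With $F_\ell(x)=e^{-h\ell x}$,

$$
\mathcal E(\ell)=\gamma h\Bigl\{\int_0^1F_\ell\,q_J-F_\ell(1)+F_\ell(0)\Bigr\}.
$$

By (S3), we may subtract from $F_\ell$ its Taylor polynomial of degree $J$. The remainder is at most $(h\ell)^{J+1}/(J+1)!$, and $h\ell\le2\sqrt{M+1}\,\delta$. Hence

$$
|\mathcal E(\ell)|\le\gamma h(\|q_J\|_\infty+2)\Bigl(\frac{eh\ell}{J+1}\Bigr)^{J+1}\le C\gamma_0h\Bigl(\frac\delta{J_n}\Bigr)^{J_n}\le\frac{C\gamma_0h}n .
$$

By (S2), the divergence is at most $C\gamma_0^2/n\le1/2$. The targets differ by $\gamma_0|v^\top\alpha|h^{1+s}J^{-2-2s}$, and $J\le CJ_n$. This proves the lower bound. ∎

For Remark 4.3, the Legendre recurrence shows that $|q_J|\le C_\varrho^J$ on the complex disc of radius $\varrho$, for some $C_\varrho>1$. Repeat the argument with $h=1$ and $\gamma=\gamma_0C_\varrho^{-J}$. The baseline is then a polynomial bounded by $B$ on the required disc. The targets differ by $\gamma_0|v^\top\alpha|C_\varrho^{-J}$, where $J=O(\log n/\log\log n)$.

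### S2.3 Proof of Theorem 4.5(a)

We use the Gauss–Radau formula for a Jacobi weight (Gautschi, 2000). For integers $d\ge0$ and $R\ge1$, there are nodes $x_1,\ldots,x_R\in(0,1)$ and positive weights $\varpi_0,\ldots,\varpi_R$ such that, whenever $\deg p\le2R$,

$$
\int_0^1p(x)(1-x)^d\,dx=\varpi_0p(0)+\sum_{i=1}^R\varpi_ip(x_i),\qquad\varpi_0=\frac1{(R+1)(R+d+1)}. \tag{S4}
$$

Take $P_{0,0}=P^*$, and fix $r_1\in(0,r)$ and $\zeta_1\in(0,1)$. Choose $t_*\in(0,h)$ with $e^{2t_*}r_1<r$. Then choose $d\ge2$ with $e^2(1-t_*/h)^d\le1$. Let

$$
R=\Bigl\lceil\frac{(1+\zeta_1)\log n}{4\log\log n}\Bigr\rceil .
$$

Form a signed measure by placing masses $\varpi_i$ at $x_i$ for $i\ge1$, placing mass $\varpi_0$ at $1$, and subtracting $(1-x)^d\,dx$. Its total variation is at most $2$. By (S4), it integrates every $p$ of degree at most $2R$ to $\varpi_0\{p(1)-p(0)\}$.

Spread each atom uniformly over a subinterval of $[0,1]$ of length $1/n$ that contains it. Call the resulting density $q_+$, and put $q_-(x)=q_+(1-x)$. Consider the two alternatives

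$$
c=\pm r_1\varpi_0h,\qquad q(t)=r_1q_\pm(t/h)\quad\text{on }[0,h).
$$

*Size of $\mathcal E$.* The Taylor argument of Section S2.2 applies to the signed measure, and spreading the atoms contributes $O(1/n)$. Since $(2R)!=n^{(1+\zeta_1)/2+o(1)}$,

$$
\sup_{\ell\in[0,2]}|\mathcal E(\ell)|\le C\Bigl\{\frac{2^{2R+1}}{(2R+1)!}+\frac1n\Bigr\}=o(n^{-1/2}).
$$

*Nonnegativity of (S1).* The moments of the nonnegative density $q_+(x)+(1-x)^d$ converge to those of $(1-x)^d$. The corresponding measures converge weakly, and their distribution functions converge uniformly because the limit is continuous. Hence $\sup_x|\int_0^xq_\pm|\to0$. Integration by parts then gives $\bar\varphi\to0$ uniformly in $\ell\in[0,2]$. Also $c\to0$.

For $t\le t_*$, the bound $q\ge-r_1$ gives $\Lambda(t)\ge r-e^{2t_*}r_1-o(1)$.

For $t=hx>t_*$, either $\Lambda(t)=r_a$ or $\Lambda(t)=r_a+e^{\ell h(1-x)}\{c\ell+q(t)\}$. The negative part of $e^{\ell h(1-x)}q(t)$ is at most $r_1e^2(1-t_*/h)^d\le r_1$ for $q_+$. It is at most $r_1e^{2(1-x)}x^d\le r_1$ for $q_-$. Thus $\Lambda(t)\ge r-r_1-o(1)$.

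Both alternatives are therefore well defined for large $n$. Given the exposures and $D$, the count $N_+$ is Poisson with mean at most $2+o(1)$. Hence both lie in $\mathcal P(\alpha)$.

*Conclusion.* By (S2), the grouped samples under each alternative and under $P^*$ are at total variation distance $o(1)$. Under $P^*$, the interval $I_n$ therefore contains both points $v^\top\beta\pm r_1\varpi_0h\,v^\top\alpha$ with probability at least $1-2\pi-o(1)$. Finally,

$$
r_1\varpi_0h|v^\top\alpha|\sim\frac{r_1}{r(1+\zeta_1)^2}\,\omega_n .
$$

Taking $r_1$ close to $r$ and $\zeta_1$ small completes the proof. ∎

## S3 Asymptotics: upper bounds

### S3.1 An inversion inequality

Fix a smooth probability density $\phi_0$ with compact support in $(1/4,3/4)^{M+1}$. For $\alpha\ne0$ and an integer $J\ge1$, define

$$
\chi(x)=\int\phi_0(a)e^{-hx\alpha^\top a}\,da,\qquad\kappa=\frac\delta{4J},\qquad y(x)=\frac{1-e^{-\kappa x}}{1-e^{-\kappa}} .
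$$

The map $y$ is an increasing concave bijection of $[0,1]$. On $[0,1]$,

$$
e^{-x}\le\chi(x)\le e^x,\qquad|\chi'|\le eh,\qquad e^{-\kappa}\le y'\le e^\kappa,\qquad|y''|\le h. \tag{S5}
$$

For a polynomial $p$, put $\Phi(x)=\chi(x)p\{y(x)\}$ and

$$
\Gamma(\Phi)=-\int_0^1\Phi'\sigma=\Phi(0)\sigma(0)-\Phi(1)\sigma(1)+\int_0^1\Phi\sigma' .
$$

**Lemma S3.** *Suppose $\|\Delta_{u,g}\|_*\le\epsilon$. Write $u=c\alpha+u_\perp$ with $\alpha^\top u_\perp=0$, taking $c=0$ if $\alpha=0$. Then $\|u_\perp\|\le C\epsilon$. If $\alpha\ne0$ and $\deg p\le J$, then also*

$$
\Bigl|\int_0^1\Phi g+\frac ch\,\Gamma(\Phi)\Bigr|\le C\epsilon\Bigl(\frac{96J}\delta\Bigr)^J\|p\|_\infty. \tag{S6}
$$

*Proof.* Let $\phi$ be smooth and supported in the interior of $Q$. Integrating by parts once in each coordinate gives

$$
\Bigl|\int_Q\phi\,\Delta_{u,g}\Bigr|\le\|\partial_0\cdots\partial_M\phi\|_{L^2}\,\epsilon. \tag{S7}
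$$

If $u_\perp\ne0$, the derivative of $\Delta_{u,g}$ in the direction $u_\perp/\|u_\perp\|$ is

$$
\|u_\perp\|\int_0^1e^{-hx\alpha^\top a}\sigma(x)\,dx\ \ge\ \frac{\|u_\perp\|}{eB}.
$$

Integrate this against $\phi_0$, move the derivative onto $\phi_0$, and apply (S7). This gives $\|u_\perp\|\le C\epsilon$, and hence $\|\Delta_{c\alpha,g}\|_*\le C\epsilon$.

For $j=0,\ldots,J$, the translate $\phi_j(a)=\phi_0\{a-j\alpha/(4J\|\alpha\|)\}$ is supported in the interior of $Q$. With $\Phi_j(x)=\chi(x)e^{-j\kappa x}$, we have

$$
\int\phi_j(a)e^{-hx\alpha^\top a}\,da=\Phi_j(x),\qquad\int\phi_j(a)\,\alpha^\top a\,e^{-hx\alpha^\top a}\,da=-\frac{\Phi_j'(x)}h .
$$

Applying (S7) to $\Delta_{c\alpha,g}$ therefore gives $|\int\Phi_jg+(c/h)\Gamma(\Phi_j)|\le C\epsilon$.

It remains to write $\Phi$ as a linear combination of the $\Phi_j$. The coefficients of $p$ in the Chebyshev basis $T_i(2y-1)$ are at most $2\|p\|_\infty$ in absolute value. The absolute monomial coefficients of $T_i(2y-1)$ sum to $T_i(3)\le6^i$. Those of $p$ thus sum to at most $3\cdot6^J\|p\|_\infty$.

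As a polynomial in $e^{-\kappa x}$, each power $y(x)^i$ with $i\le J$ has absolute coefficients summing to $\{2/(1-e^{-\kappa})\}^i\le(16J/\delta)^J$. Multiplying the two bounds proves (S6). ∎

### S3.2 The upper bound in Theorem 4.1

Since $G\in\mathcal G_s$ and $\mathcal D_n(\beta,G)\le\xi_n$, Lemma S3 applies with

$$
u=\hat\beta-\beta,\qquad g=\hat g-G,\qquad\epsilon=2\xi_n+1/n .
$$

By Lemma S1, $\mathbb E\epsilon\le Cn^{-1/2}$. We have $|v^\top u|\le C\epsilon+|v^\top\alpha||c|$, which settles the case $\alpha=0$. It remains to bound $c$ when $\alpha\ne0$.

A change of variable gives $\int\Phi g=\int p\tilde g$, where $\tilde g=(\chi g/y')\circ y^{-1}$. By (S5) and the definition of $\mathcal G_s$, we have $|\tilde g(y)-\tilde g(0)|\le C(hy)^s$. Consequently,

$$
\Bigl|\int_0^1\Phi g\Bigr|\le Ch^s\int_0^1y^s|p(y)|\,dy\qquad\text{whenever }\int_0^1p=0. \tag{S8}
$$

*Degree one.* For $J=1$, take $p(y)=1-2y$. Since $y(x)\ge x$ and $e^x(1-2x)\le1$, we have $\Phi\le1$. As $\sigma'\le0$, it follows that $\int\Phi\sigma'\ge\sigma(1)-\sigma(0)$. Also $\Phi(0)=1$ and $\Phi(1)<0$. Hence $\Gamma(\Phi)\ge\sigma(1)\ge1/B$.

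*Large degree.* For $J\ge8$, let $R=\lfloor J/4\rfloor$. Define the Fejér polynomial $F$, of degree $R-1$, by

$$
F(\sin^2\theta)=\Bigl(\frac{\sin R\theta}{R\sin\theta}\Bigr)^2 .
$$

It satisfies $F(0)=1$ and $0\le F(y)\le\min\{1,(R^2y)^{-1}\}$, and $F\ge4/\pi^2$ on $[0,R^{-2}]$. Set

$$
p(y)=(1-\vartheta R^2y)(1-y)F(y)^4,\qquad\vartheta=\frac{\int_0^1(1-y)F^4}{R^2\int_0^1y(1-y)F^4}.
$$

Then $\deg p\le J$, $\int p=0$, $p(0)=1$ and $p(1)=0$. The bounds on $F$ give $\vartheta\le C$, so $|p(y)|\le C\min\{1,(R^2y)^{-3}\}$. It follows that

$$
\int_0^1y^s|p|\le CJ^{-2-2s},\qquad\Gamma(\Phi)\ge B^{-1}-CJ^{-2}.
$$

Choose a constant $J_0\ge96$ such that $\Gamma(\Phi)\ge1/(2B)$ for all $J\ge J_0$. Combining (S6) and (S8), for $J=1$ and for every $J\ge J_0$,

$$
\mathbb E|c|\le Ch\bigl\{h^sJ^{-2-2s}+n^{-1/2}(96J/\delta)^J\bigr\}. \tag{S9}
$$

*Choice of degree.* If $J_n\le7J_0$, take $J=1$. Since $|v^\top\alpha|h\le\delta$, (S9) gives $|v^\top\alpha|\,\mathbb E|c|\le C\psi_n$.

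Otherwise take $J=\lfloor J_n/7\rfloor\ge J_0$. Then $6J<J_n$, so $(J/\delta)^{6J}<n$. Using $96\le J$ and $\delta\le h\le1$, we obtain

$$
(96J/\delta)^Jh^{-s}J^{2+2s}\le(J/\delta)^{2J+4}\le(J/\delta)^{3J}<\sqrt n .
$$

The first term in (S9) therefore dominates, and again $|v^\top\alpha|\,\mathbb E|c|\le C\psi_n$. ∎

*Proof of Corollary 4.2.* Parts (a) and (b), and sufficiency in (c), follow directly from the form of $\psi_n$. For necessity, note that $J_n=O(\log n)$ uniformly in $h$. If $\psi_n=O(n^{-1/2})$, then $h_n\le n^{-1/5}$ for large $n$. This forces $J_n\le5$, and hence $h_n^{1+s}=O(n^{-1/2})$. ∎

### S3.3 Proof of Theorem 4.5(b)

Let $\epsilon_n=n^{-1/2}\log n$. By Lemma S1, the event $\{\xi_n<\epsilon_n\}$ has probability at least $1-C/\log n$ under every law in $\mathcal P$. On this event $\mathcal D_n(\beta,G)<\epsilon_n$, which proves the coverage claim.

Now work under $P^*$ on the same event. Here $G=r\sigma$. Take any $\|b\|_1\le B$ and $g\in\mathcal G$ with $\mathcal D_n(b,g)<\epsilon_n$, so that $\|\Delta_{b-\beta,g-G}\|_*\le2\epsilon_n$. Write $b-\beta=c\alpha+u_\perp$. Fix $\zeta\in(0,1)$, and set

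$$
R=\Bigl\lfloor\frac{(1-\zeta)\log n}{4\log\log n}\Bigr\rfloor,\qquad J=2R .
$$

Then $\epsilon_n(96J/\delta)^J=n^{-\zeta/2+o(1)}=o(R^{-2})$. If $0\le p\le1$ and $\deg p\le J$, we have $\int\Phi g\ge0$. Lemma S3 then gives, uniformly over such $(b,g)$,

$$
\frac ch\,\Gamma(\Phi)\le r\int_0^1\Phi\sigma+o(R^{-2}). \tag{S10}
$$

Let $\mathcal K=(R+1)^{-2}\sum_{j=0}^R(-1)^j(2j+1)\mathcal L_j$. Then $|\mathcal K|\le1$, $\mathcal K(0)=1$ and $|\mathcal K(1)|=1/(R+1)$. Orthogonality and the Legendre recurrence, which gives $\int_0^1(2y-1)\mathcal L_j\mathcal L_{j+1}=(j+1)/\{(2j+1)(2j+3)\}$, yield

$$
\int_0^1\mathcal K^2=\frac1{(R+1)^2},\qquad\int_0^1y\,\mathcal K(y)^2\,dy=\frac1{2(R+1)^3}.
$$

By (S5), the function $(\chi\sigma/y')\circ y^{-1}$ is Lipschitz uniformly in $n$, and $y'\to1$ uniformly. For $p(y)=\mathcal K(y)^2$, we therefore have

$$
\int\Phi\sigma=\{1+o(1)\}\frac{\sigma(0)}{R^2},\qquad\Gamma(\Phi)=\sigma(0)+O(R^{-2}).
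$$

For $p(y)=\mathcal K(1-y)^2$, we have similarly

$$
\int\Phi\sigma=\{1+o(1)\}\frac{\chi(1)\sigma(1)}{R^2},\qquad\Gamma(\Phi)=-\chi(1)\sigma(1)+O(R^{-2}).
$$

Substituting both choices into (S10) gives $|c|\le\{1+o(1)\}\,rh/R^2$. Since $\|u_\perp\|\le C\epsilon_n$,

$$
|v^\top(b-\beta)|\le\{1+o(1)\}(1-\zeta)^{-2}\omega_n .
$$

The interval $\hat I_n$ does not depend on $\zeta$, so its endpoints lie within $\{1+o_P(1)\}\omega_n$ of $v^\top\beta$. Part (a), applied with $\pi=0$, gives the reverse bound for each endpoint. ∎

### S3.4 Proofs of Proposition 4.6 and Remark 4.7

An event at time $t$ contributes $w(M)+w'(U)\mathbb I(U\le t)$ to $\tilde Z$. The mean of this contribution over $U$ is $w(t)$. Lemma 3.1 then gives

$$
\mathbb E[W(\mathbf A-\tfrac12\mathbf 1)\tilde Z]=\int_M^{M+1}S(t)\int_Q(a-\tfrac12\mathbf 1)\{\eta(t)+\beta^\top a\}\,da\,dt=\frac\beta{12}\int_M^{M+1}S,
$$

$$
\mathbb E\Bigl[W\int_M^{M+1}wY\Bigr]=\int_M^{M+1}S\ge\frac1B .
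$$

The variables being averaged are bounded by $C(1+N_+)$. Substituting $\hat\alpha$ changes them by at most $C\|\hat\alpha-\alpha\|(1+N_+)$. The numerator and denominator of $\check\beta$ therefore have mean absolute errors at most $Cn^{-1/2}$. The proposition follows because the denominator is at least $1/B$ and $\|\beta\|\le B$.

For Remark 4.7, condition on $(H_M,A_M)$ and $D\ge M$. Let $S_c$ be the conditional survival function, and let $\Lambda_c(t)$ be the mean count of the unstopped process on $[M,t]$. Since $S_c'=-\ell S_c$, integration by parts gives

$$
\int_M^{M+1}wS_c\,d\Lambda_c=(wS_c\Lambda_c)(M+1)+\int_M^{M+1}(w-w'/\ell)\,\Lambda_c\,\ell S_c\,dt .
$$

By independence, the left side is the conditional mean of $\int_M^{M+1}w\,dN$. The right side is the conditional mean of the statistic in Remark 4.7. That statistic and its derivative in $\alpha$ are bounded by a constant times $N_+$, so the preceding argument applies unchanged. ∎
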